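\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\g}{{\mathbf g}}
\newcommand{\h}{{\mathbf h}}
\newcommand{\uu}{{\mathbf u}}
\newcommand{\M}{{\mathbf M}}
\newcommand{\GG}{{\mathbf G}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Distance Distortion Theorem for Neural Networks with Random Gaussian Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gulcu and G\"ung\"or, correcting a sign in a theorem of Giryes, Sapiro and Bronstein, determined how a ReLU layer with random Gaussian weights distorts the pairwise distances of a data set. We give a short proof of their theorem, uniform over the data set and with explicit constants. The sign is read off from an identity between two real numbers. The uniform error is bounded directly by the Gaussian mean width, with no covering or chaining argument. The only probabilistic theorem we quote for this is the Gaussian concentration inequality. Separately, we show that changing one step of the proof reduces the number of neurons to the optimal order.
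\end{abstract}

\begin{IEEEkeywords}
Artificial neural networks, concentration of measure, Gaussian mean width, random weights.
\end{IEEEkeywords}

\section{Introduction}
The training of a deep neural network (DNN) commonly starts from Gaussian weights, so it is natural to ask what such weights do to the geometry of the data. According to Theorem~3 in \cite{GSB}, a wide layer halves every squared distance, apart from a term depending on the angle between the inputs. Gulcu and G\"ung\"or \cite{GG} found that this term has to be subtracted rather than added, and the error was acknowledged in \cite{GSB2}. The corrected statement, Theorem~1 in \cite{GG}, is our subject.

Its proof has two parts. The expected squared distance is computed in \cite{GG} by integrating over the sector in which a neuron is active on both inputs. The result is equivalent to the formula of Cho and Saul \cite{CS} for the arc-cosine kernel. For the passage from this expectation to all pairs of data points, \cite{GG} refers to Appendix~A of \cite{GSB}, which combines Gaussian concentration and Bernstein's inequality with a covering of the data.

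Later papers prove related statements. Xia and Zhou \cite{XZ} obtain a relative error bound on cones, again with Bernstein's inequality and coverings. Dirksen et al.\ \cite{DGJS} treat layers with random biases by means of Mendelson's theorem on product processes \cite{Men}, which rests on generic chaining. Matzberger and Prochno \cite{MP} use symmetrization and contraction for a one-sided estimate, namely that distant inputs stay apart.

Here we give a complete proof in which both parts are short. Its plan (symmetrize, contract, then apply Gaussian concentration) is the one used by Plan and Vershynin \cite[Lemma~2.1]{PV} for the $\ell_1$ norm of a Gaussian projection. The obstacle in our case is that the square is not a Lipschitz function. We deal with it by the familiar device of using the largest summand to control the Lipschitz constant. The observation behind the proof is that this constant is a width of the data set, and that its fourth moment yields exactly the hypothesis of \cite{GSB,GG}.

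The entire proof is in Section~\ref{sec2}. Section~\ref{sec3} contains two supplements, and Section~\ref{sec4} compares the argument with the earlier ones.

\section{Problem Definition and the Proof of the Distance Distortion Result}
\label{sec2}
Let $\rho(t)=\max(t,0)$ be the rectified linear unit (ReLU), applied to vectors entrywise. Let $K$ be a nonempty subset of the Euclidean unit ball ${\mathbb B}_1^n$. Its width in the direction $\g$ and its Gaussian mean width are
\[
W(\g)=\sup_{\x,\y\in K}\g^T(\x-\y),\qquad \omega=\omega(K)=\E W(\g),
\]
where $\g$ is a standard Gaussian vector. The weight matrix is $\M=\GG/\sqrt m$, where $\GG\in\R^{m\times n}$ has independent standard Gaussian rows $\g_1^T,\dots,\g_m^T$. If $\theta\in[0,\pi]$ is the angle between $\x$ and $\y$, we put
\begin{align*}
\psi(\x,\y)&=\tfrac1\pi(\sin\theta-\theta\cos\theta),\\
D(\x,\y)&=\tfrac12\|\x-\y\|_2^2-\|\x\|_2\|\y\|_2\,\psi(\x,\y).
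\end{align*}
When $\x$ or $\y$ is zero, $\theta$ may be chosen arbitrarily. The result to be proved is the following.

\begin{theorem*}[Theorem~1 in \cite{GG}]
If $m\geq C\delta^{-4}\omega^4$, then with high probability all $\x,\y\in K$ satisfy
\begin{equation}
\Big|\,\|\rho(\M\x)-\rho(\M\y)\|_2^2-D(\x,\y)\Big|\leq\delta .
\label{goal}
\end{equation}
\end{theorem*}

The probability is written in \cite{GG} as $1-\exp(-O(\delta^2))$, and we shall obtain $1-\exp(-m\delta^2/512)$. We take $0<\delta\leq1$. Such a restriction is implicit in the statement: for $K={\mathbb B}_1^n$ and $m=1$, the hypothesis would allow $\delta$ of order $\sqrt n$, while the error is of order $n$.

Let $\Delta=\Delta(\M)$ be the supremum of the left side of \eqref{goal} over $\x,\y\in K$. By continuity, this and all other suprema below can be taken over countable sets, so they are measurable. Define
\[
f(a,b)=(\rho(a)-\rho(b))^2,\qquad f_i=f(\g_i^T\x,\g_i^T\y),
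\]
so that the squared output distance is $\frac1m\sum_i f_i$. We show in turn that $\E f_i=D(\x,\y)$, that $\E\Delta$ is small, and that $\Delta$ is small with high probability.

\emph{The expected distance.} For all real $a,b$,
\[
f(a,b)+f(-a,-b)=(a-b)^2-2\rho(-ab).
\]
Indeed, both sides equal $(a-b)^2$ if $ab\geq0$, and $a^2+b^2$ otherwise. Take $a=\g^T\x$ and $b=\g^T\y$. Since $\g$ and $-\g$ have the same law,
\begin{equation}
\E f(a,b)=\tfrac12\|\x-\y\|_2^2-\E\rho(-ab).
\label{sign}
\end{equation}
This already settles the sign. In polar coordinates, $(a,b)$ has the law of $(r\|\x\|_2\cos\phi,\;r\|\y\|_2\cos(\phi+\theta))$, where $\E r^2=2$ and $\phi$ is a uniform angle independent of $r$. Now $-2\cos\phi\cos(\phi+\theta)=\cos t-\cos\theta$, where $t=2\phi+\theta+\pi$ is again uniform modulo $2\pi$. Therefore
\begin{align*}
\E\rho(-ab)&=\frac{\|\x\|_2\|\y\|_2}{2\pi}\int_{-\theta}^{\theta}(\cos t-\cos\theta)\,dt\\
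&=\|\x\|_2\|\y\|_2\,\psi(\x,\y),
\end{align*}
and so $\E f_i=D(\x,\y)$.

\emph{Three standard tools.} The first is Gaussian concentration \cite[Theorem~5.6]{BLM}: if $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}
{\mathbb P}(F-\E F\geq t)\leq e^{-t^2/(2L^2)},\qquad t>0.
\label{conc}
\end{equation}
The other two are symmetrization and contraction \cite{LT}, \cite[Chapter~26]{SB}, whose usual proofs are short enough to include. Let $\eps_1,\dots,\eps_m$ be independent uniform signs, independent of everything else, and let $f_i'$ be formed from an independent copy of $\GG$. By Jensen's inequality, and because $\g_i$ can be exchanged with its copy,
\begin{align}
m\,\E\Delta&\leq\E\sup_{\x,\y}\Big|\sum_i\eps_i(f_i-f_i')\Big|\nonumber\\
&\leq2\,\E\sup_{\x,\y}\Big|\sum_i\eps_if_i\Big|
\leq4\,\E\sup_{\x,\y}\sum_i\eps_if_i .
\label{sym}
\end{align}
The last step holds because the suprema of $\pm\sum_i\eps_if_i$ have the same law and are nonnegative (take $\x=\y$).

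Next, let $T\subset\R^m$ be bounded, and let $\varphi$ be $L$-Lipschitz on an interval containing all coordinates of its points. Then
\begin{equation}
\E\sup_{t\in T}\sum_i\eps_i\varphi(t_i)\leq L\,\E\sup_{t\in T}\sum_i\eps_it_i .
\label{contr}
\end{equation}
Indeed, for any bounded function $v$ on $T$,
\begin{align*}
&2\,\E\sup_t\,[v(t)+\eps_i\varphi(t_i)]\\
&\quad=\sup_{t,t'}\,[v(t)+v(t')+\varphi(t_i)-\varphi(t_i')]\\
&\quad\leq\sup_{t,t'}\,[v(t)+v(t')+L|t_i-t_i'|]\\
&\quad=2\,\E\sup_t\,[v(t)+\eps_iLt_i],
\end{align*}
since $t$ and $t'$ can be interchanged. Applying this for $i=1,\dots,m$, each time with the other signs fixed, gives \eqref{contr}.

\emph{The expected error.} Every difference $\rho(\g_i^T\x)-\rho(\g_i^T\y)$ lies in $[-R,R]$, where $R=\max_iW(\g_i)$. Fix $\GG$ and use \eqref{contr} twice, first for the square on $[-R,R]$ and then for $\rho$:
\begin{align*}
\E_\eps\sup_{\x,\y}\sum_i\eps_if_i
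&\leq2R\,\E_\eps\sup_{\x,\y}\sum_i\eps_i\big(\rho(\g_i^T\x)-\rho(\g_i^T\y)\big)\\
&=4R\,\E_\eps\sup_{\x}\sum_i\eps_i\rho(\g_i^T\x)\\
&\leq4R\,\E_\eps\sup_{\x}\sum_i\eps_i\g_i^T\x\\
&=2R\,\E_\eps W\Big(\sum_i\eps_i\g_i\Big).
\end{align*}
Both equalities use the symmetry of the signs. Since $\sum_i\eps_i\g_i$ has the law of $\sqrt m\,\g$, the Cauchy--Schwarz inequality and \eqref{sym} give
\begin{equation}
\E\Delta\leq\frac{8}{\sqrt m}\,\|R\|_{L^2}\|W(\g)\|_{L^2}.
\label{cs}
\end{equation}

Let $d\leq2$ be the diameter of $K$. We may assume $d>0$. From $\omega\geq\E|\g^T(\x-\y)|=\sqrt{2/\pi}\,\|\x-\y\|_2$ we also get $2d\leq3\omega$. The function $W$ is $d$-Lipschitz, so \eqref{conc} yields
\[
\E(W(\g)-\omega)^4\leq\int_0^\infty8t^3e^{-t^2/(2d^2)}\,dt=(2d)^4 .
\]
Hence $\|W(\g)\|_{L^2}\leq\omega+2d\leq4\omega$. Moreover, the inequality $R\leq\omega+\big(\sum_i(W(\g_i)-\omega)^4\big)^{1/4}$ shows that $\|R\|_{L^2}\leq\omega+4m^{1/4}$. Thus \eqref{cs} becomes
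\begin{equation}
\E\Delta\leq32\tau^2+128\tau,\qquad\tau=\omega/m^{1/4}.
\label{mean}
\end{equation}
With $C=320^4$, the hypothesis on $m$ says precisely that $\tau\leq\delta/320$. It therefore implies $\E\Delta\leq\delta/2$.

\emph{The probability.} We claim that $F=\min(\Delta,1)$ is an $8$-Lipschitz function of $\M$ in the Frobenius norm. Put $t=\|\M-\M'\|_F$. The inequality $F(\M')\leq F(\M)+8t$ is trivial unless $\Delta(\M)<1$ and $t<1/8$. In that case, let $A$ and $A'$ be the output distances of a pair $\x,\y\in K$ under $\M$ and $\M'$. Then $A^2\leq D(\x,\y)+1\leq3$ and $|A'-A|\leq2t$, so
\[
|A'^2-A^2|\leq2t(2\sqrt3+2t)\leq8t,
\]
which proves the claim. Consequently $F$ is $(8/\sqrt m)$-Lipschitz in $\GG$. Whenever $\E\Delta\leq\delta/2$, it follows from \eqref{conc} that
\begin{equation}
{\mathbb P}(\Delta>\delta)\leq{\mathbb P}(F-\E F\geq\delta/2)\leq e^{-m\delta^2/512}.
\label{tail}
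\end{equation}
We have proved the theorem of \cite{GG} in the following explicit form.

\begin{theorem}
\label{thm1}
Let $K\subset{\mathbb B}_1^n$, $0<\delta\leq1$ and $m\geq320^4\,\delta^{-4}\omega(K)^4$. With probability at least $1-\exp(-m\delta^2/512)$, inequality \eqref{goal} holds simultaneously for all $\x,\y\in K$.
\end{theorem}

\section{Shrinkage Bound and the Number of Neurons}
\label{sec3}
Nothing in this section is needed for Theorem~\ref{thm1}. We first recover the shrinkage bound of \cite{GG}, which is derived there from the convexity of $\psi$ as a function of $\cos\theta$.

\begin{corollary}[Corollary~2 in \cite{GG}]
On the event of Theorem~\ref{thm1}, all $\x,\y\in K$ satisfy
\[
\tfrac14\|\x-\y\|_2^2-\delta\leq\|\rho(\M\x)-\rho(\M\y)\|_2^2\leq\tfrac12\|\x-\y\|_2^2+\delta .
\]
\end{corollary}
\begin{proof}
Insert $0\leq\rho(-ab)\leq(a-b)^2/4$ in \eqref{sign}.
\end{proof}

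Remark~1 in \cite{GSB} suggests that fewer neurons may suffice, and \cite{XZ} obtains a quadratic dependence on the width for cones. The order $\delta^{-2}\omega^2$ below can also be deduced from the chaining bound of \cite{Men}, so we do not claim it as new. Our point is that it requires only a replacement for \eqref{mean}. We use the rotation argument of Maurey and Pisier \cite{Pis}, together with the Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Ver}. The latter states that $\E\sup_tX_t\leq\E\sup_tY_t$ for centered Gaussian processes with $\E(X_s-X_t)^2\leq\E(Y_s-Y_t)^2$ for all $s,t$.

\begin{theorem}
\label{thm3}
Theorem~\ref{thm1} remains true with the condition on $m$ replaced by $m\geq2^{18}\delta^{-2}\omega(K)^2$.
\end{theorem}
\begin{proof}
Passing to the convex hull does not change $\omega$, so we assume that $K$ is convex. With $q(t)=\rho(t)^2$,
\[
2\rho(a)\rho(b)=\rho\big(q(a+b)-q(a)-q(b)\big).
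\]
This is clear if $a,b\geq0$. If, say, $b<0$, then $q(a+b)\leq q(a)$ and both sides vanish. Hence
\[
f(a,b)=q(a)+q(b)-\rho\big(4q(\tfrac{a+b}2)-q(a)-q(b)\big).
\]
Insert this in \eqref{sym}, split the supremum, and remove the outer $\rho$ by \eqref{contr}. The absolute values of the coefficients of $q$ add up to $8$, so
\[
m\,\E\Delta\leq32\,\E\sup_\x\sum_i\eps_iq(\g_i^T\x).
\]
Now $q=\rho\circ s$, where $s(t)=t|t|$. We remove this $\rho$ by \eqref{contr} as well. As $s$ is odd, the signs can then be absorbed into the $\g_i$, giving
\begin{equation}
m\,\E\Delta\leq32S,\qquad S=\E\sup_\x\sum_is(\g_i^T\x).
\label{red}
\end{equation}

Let $\GG'$ be an independent copy of $\GG$. Put $\GG_\phi=\GG\cos\phi+\GG'\sin\phi$, and let $\dot\GG_\phi$ be its derivative in $\phi$. Since $\GG_\pi=-\GG$ and $s'(t)=2|t|$,
\[
\sum_is(\g_i^T\x)=-\int_0^\pi|\GG_\phi\x|^T\dot\GG_\phi\x\,d\phi ,
\]
with the absolute value taken entrywise. Each pair $(\GG_\phi,-\dot\GG_\phi)$ has the law of $(\GG,\GG')$. Therefore
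\begin{equation}
S\leq\pi\,\E\sup_\x|\GG\x|^T\GG'\x .
\label{rot}
\end{equation}

Let $U\subset\R^m$ be bounded, with $r=\sup_{\uu\in U}\|\uu\|_2$. On $U\times K$ we have
\[
\|\uu\x^T-\tilde\uu\tilde\x^T\|_F^2\leq2r^2\|\x-\tilde\x\|_2^2+2\|\uu-\tilde\uu\|_2^2 .
\]
Compare $\uu^T\GG'\x$ with $\sqrt2(r\g^T\x+\h^T\uu)$, where $\g,\h$ are independent standard Gaussian vectors. The Sudakov--Fernique inequality gives a form of Chevet's inequality,
\begin{equation}
\E\sup_{\uu\in U,\,\x\in K}\uu^T\GG'\x\leq\frac{r\omega+\omega(U)}{\sqrt2}.
\label{chevet}
\end{equation}
We apply it to \eqref{rot} with $\GG$ fixed and $U=\{|\GG\x|:\x\in K\}$. For this set, $\E r=\E\sup_\x\|\GG\x\|_2\leq(\omega+2\sqrt m)/\sqrt2$, by \eqref{chevet} for the unit ball of $\R^m$. Taking absolute values does not increase distances, so the Sudakov--Fernique inequality also gives
\[
\E\,\omega(U)\leq\E\,\omega(\GG K)=\E W(\GG^T\h)=\omega\,\E\|\h\|_2\leq\omega\sqrt m .
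\]
It follows that $S\leq2\omega^2+6\omega\sqrt m$, and by \eqref{red},
\begin{equation}
\E\Delta\leq\frac{64\,\omega^2}{m}+\frac{192\,\omega}{\sqrt m}.
\label{sharp}
\end{equation}
This is at most $\delta/2$ when $\omega/\sqrt m\leq\delta/512$, and \eqref{tail} completes the proof.
\end{proof}

The rate $\omega/\sqrt m$ in \eqref{sharp} is the best possible for general $K$. For $K={\mathbb B}_1^n$, the pairs $\y=-\x$ show that $\Delta$ is at least the operator norm of $\M^T\M-{\mathbf I}$. For $m\geq n$ this norm is well known to be of order $\sqrt{n/m}$, while $\omega\leq2\sqrt n$.

\section{Discussions and Conclusions}
\label{sec4}
A covering proof of Theorem~\ref{thm1} needs a tail bound for a fixed pair, Sudakov's bound on the size of a cover, and a union bound. It then needs a second uniform estimate, for the action of $\M$ on the differences between data points and their approximations, along with a continuity estimate for $D$ and a choice of scale. A proof through product processes avoids these steps by relying on generic chaining and the majorizing measure theorem.

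Section~\ref{sec2} uses none of this. The two contractions lead directly to the quantity that defines $\omega(K)$, and what remains is the fourth moment of one random variable. The only theorem quoted there without proof is \eqref{conc}, which the original argument also uses. Finally, \eqref{sign} explains the correction made in \cite{GG}. The angle-dependent term is a loss, and it comes from the neurons that are active on exactly one of the two inputs.

We have not tried to optimize the constants. As in \cite{GG}, the error is additive, and we make no claim about the relative error for very close points that is studied in \cite{XZ}.

\end{document}
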